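# Linear estimation of sparse signals under adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper finds the asymptotically exact minimax loss of linear estimators under adaptive sampling with total energy $n$. The number of experiments is unrestricted, and the coefficients of the estimator are chosen, possibly at random, before sampling begins. For non-negative signals with exactly $s=\lfloor n^{1-\beta}\rfloor$ non-zero components, each at least $a\to\infty$, and with $s$ and $a$ known, the loss is equivalent to $s\Psi(a^2s/n)+s^2/n$ for an explicit function $\Psi$. When the support is unknown, Ordin's lower bound $s^2/n$ therefore rises to exactly $(1+o(1))s$ for amplitudes up to $\sqrt{n/s}$. It becomes sharp only at amplitudes of about $\sqrt{2(n/s)\log(n/s)}$.

## 1. Introduction

Adaptive sampling can reduce the error in estimating a sparse signal by a power of the dimension. The known procedures use the data in two non-linear ways: to direct the measurements and to form the estimate. In this paper we determine how much of the gain remains when the estimate is linear.

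The non-adaptive point of reference is the model

$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with independent standard normal errors. Suppose that $\mu\ge0$ has at most $s=\lfloor n^{1-\beta}\rfloor$ non-zero components, where $0<\beta<1$. The minimax quadratic loss is then $(2+o(1))s\log(n/s)$ [4]. A lower bound on the amplitudes can bring it down to the order $s$ [10]. Linear estimators, a classical benchmark in such problems (see, e.g., [5]), gain nothing from sparsity: their minimax loss is $n$.

In [9], the same total precision is spread over sequential experiments, and the *Distilled Sensing* algorithm uses it to locate the signal. Lower bounds for detection and support recovery in this setting are given in [2]. With no condition on the amplitudes, $n$ adaptive measurements of unit norm leave a quadratic loss of order at least $s$ [1]. The error on the support under two-stage Bayesian policies is analysed in [13].

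The closest work is that of Ordin [11]. His Theorem 2.1 gives a loss of order $n^{1-2\beta}$ when $\beta<1/3$ and the amplitudes are at least $r\sqrt{\log n}$ with $r^2>10\beta$. His benchmark is Proposition 3.1, which bounds the loss of linear estimators from below by $s^2/n$ even if the support is known. We know of no stronger bound for linear estimators on this class.

We find exactly how far this bound can be raised when the support is unknown. On Ordin's class the answer is $(1+o(1))s$, for all $\beta\in(0,1)$ and $r>0$. Linear estimators thus miss the benchmark by the factor $n^\beta$, although adaptive sampling improves them by the same factor. For signals with exactly $s$ non-zero components, the loss stays at this level until the amplitudes reach $\sqrt{n/s}$. Beyond that point the signal can itself be used to cancel noise in the estimate, and the loss descends to $s^2/n$ along an explicit curve.

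The cancellation builds on the feedback schemes of Elias and of Schalkwijk and Kailath (see [7, 12]). Two features distinguish our problem from theirs. Only an unknown fraction $s/n$ of the observations can be influenced, and these can only be shifted upwards.

## 2. Adaptive scheme and linear estimators

Fix $\beta\in(0,1)$ and put $s=\lfloor n^{1-\beta}\rfloor$, $p=s/n$. As in [9, 11], the results of $k$ experiments are

$$y_{ij}=\sqrt{\phi_{ij}}\,\mu_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,k, \tag{2}$$

where the errors are independent and standard normal. The energies $\phi_{ij}\ge0$ may depend on the experiments before the $j$-th one and on an auxiliary random element $U$, independent of the errors. They always satisfy $\sum_{i,j}\phi_{ij}\le n$. In [11] they have the form

$$\phi_{ij}=\frac{\mathcal E_j}{|I_j|}\,\mathbb I\{i\in I_j\}. \tag{3}$$

Our lower bound does not need (3). Both of our constructions satisfy it, the second with data-dependent $\mathcal E_j$.

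An estimator is called *linear* if

$$\hat\mu=c_0+\sum_{i,j}c_{ij}\,y_{ij}, \tag{4}$$

where the vectors $c_0,c_{ij}\in\mathbb R^n$ depend only on $U$. A coordinate that receives no energy still returns noise in (2), and a linear estimator cannot discard this noise in response to the data. In particular, the estimator proposed in [11], which vanishes outside a data-dependent set, is not linear in this sense.

For $\Theta\subseteq\mathbb R^n$ set

$$L(\Theta)=\inf\,\sup_{\mu\in\Theta}\mathsf E\|\hat\mu-\mu\|^2,$$

where the infimum is over $k$, the designs and the linear estimators. Write $S(\mu)$ for the support of $\mu$. We consider the class of [11] and its counterpart with exact sparsity and arbitrary amplitude:

$$\Theta_n(r)=\{\mu\in\mathbb R^n_+:\ |S(\mu)|\le s,\ \mu_i\ge r\sqrt{\log n}\ \text{ on } S(\mu)\},$$

$$\Theta^*_n(a)=\{\mu\in\mathbb R^n_+:\ |S(\mu)|=s,\ \mu_i\ge a\ \text{ on } S(\mu)\}.$$

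Let $Z$ be a standard normal variable with distribution function $\Phi$ and density $\varphi$. For $b\ge0$ define

$$g(b)=\mathsf E(b+Z)_+^2=(1+b^2)\Phi(b)+b\varphi(b),\qquad x(b)=\frac{(b\Phi(b)+\varphi(b))^2}{g(b)},\qquad w(b)=\frac{\Phi(b)^2}{g(b)},$$

and put

$$\Psi(A)=\inf_{b\ge0}\frac{e^{-Aw(b)}}{x(b)},\qquad A\ge0. \tag{5}$$

**Theorem 2.1**
Let $\beta\in(0,1)$ and $a=a_n\to\infty$. Then

$$L(\Theta_n^*(a))=(1+o(1))\left(s\,\Psi\Big(\frac{a^2s}{n}\Big)+\frac{s^2}{n}\right).$$

**Theorem 2.2**
For every $\beta\in(0,1)$ and $r>0$,

$$L(\Theta_n(r))=(1+o(1))\,n^{1-\beta}.$$

With no condition on the amplitudes, $(1-o(1))s\le L(\Theta_n(0))\le Ks$ for large $n$, where $K$ is an absolute constant. Both upper bounds are attained with non-random coefficients by a design (3) with non-random $\mathcal E_j$ and $k=\lceil\log_2(n/s)\rceil+1$.

The shape of the curve in Theorem 2.1 is as follows.

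**Proposition 2.3**
The function $\Psi$ is continuous and non-increasing. It equals $1$ on $[0,1]$ and is smaller than $1$ on $(1,\infty)$. Moreover, $1\le e^{A/2}\Psi(A)\le\pi$, and $e^{A/2}\Psi(A)\to\pi$ as $A\to\infty$.

*Proof*
The function $f_b(z)=(b+z)_+/\sqrt{g(b)}$ satisfies

$$\mathsf Ef_b(Z)^2=1,\qquad \mathsf Ef_b(Z)=\sqrt{x(b)},\qquad \mathsf EZf_b(Z)=\sqrt{w(b)}. \tag{6}$$

Bessel's inequality gives $x(b)+w(b)\le1$. By the Cauchy–Schwarz inequality, $\sqrt{w(b)}\le\mathsf EZ_+f_b(Z)\le1/\sqrt2$, and the second inequality is strict for $b>0$. Direct calculation gives $x(0)=1/\pi$, $w(0)=1/2$, and $w(b)\sim1-x(b)\sim b^{-2}$ as $b\to\infty$.

These facts give $1\le e^{A/2}\Psi(A)\le\pi$ and show that $\log\Psi$ is non-increasing and Lipschitz. Taking $b$ large shows that $\Psi(A)\le1$, strictly if $A>1$. For $A\le1$ we have $x(b)e^{Aw(b)}\le x(b)e^{1-x(b)}\le1$, so $\Psi(A)=1$. Finally, $\sup_{b\ge b_0}w(b)<1/2$ for every $b_0>0$. Hence the infimum in (5) is confined to $[0,b_0]$ for large $A$, and $e^{A/2}\Psi(A)\to1/x(0)$. $\square$

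Thus, for $a\to\infty$, Theorem 2.1 has two transitions:

$$L(\Theta_n^*(a))\sim s\iff\limsup\frac{a^2s}{n}\le1,$$

$$L(\Theta_n^*(a))\sim\frac{s^2}{n}\iff\frac{a^2s}{n}-2\log\frac ns\to+\infty.$$

For example, if $a=r\sqrt{n^\beta\log n}$ with fixed $r>0$, the loss is equivalent to $\pi n^{1-\beta-r^2/2}+n^{1-2\beta}$.

The lower bounds are proved in Section 3 and the upper bounds in Sections 4 and 5. Throughout, $A=a^2p$ and $n$ is sufficiently large. The symbol $\preceq$ denotes the usual order on symmetric matrices.

## 3. Optimal linear estimation

The energy spent on the support serves two purposes. It gives the estimator the correct mean, and it counteracts noise already observed. The first proposition limits how well a non-negative input can do both.

**Proposition 3.1**
Let $(u_t,Z_t)$ be finitely many pairs of random variables, with $u_t\ge0$, $Z_t$ standard normal, and $\sum_t\mathsf Eu_t^2\le1$. Put

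$$x=\sum_t(\mathsf Eu_t)^2,\qquad w=\sum_t(\mathsf Eu_tZ_t)^2.$$

Then $w\le1/2$, and $xe^{Aw}\le1/\Psi(A)$ for all $A\ge0$.

*Proof*
Bessel's inequality gives $x+w\le1$. The case $w=0$ is therefore clear, and we may assume that $w>0$ and $0<x<1$.

The function $v\mapsto g(\sqrt v)$ is concave, because its derivative $\mathsf E(1+Z/\sqrt v)_+$ is non-increasing. Consequently,

$$\bar g(v,v')=\mathsf E\big(\sqrt v+\sqrt{v'}Z\big)_+^2$$

is concave and homogeneous of degree one on $\mathbb R_+^2$, and hence superadditive. Write $\alpha_t=\mathsf Eu_t$ and $\gamma_t=\mathsf Eu_tZ_t$. For every $b\ge0$, the positivity of $u_t$ and the Cauchy–Schwarz inequality yield

$$b\sqrt x+\sqrt w=\sum_t\mathsf Eu_t\Big(\frac{b\alpha_t}{\sqrt x}+\frac{\gamma_tZ_t}{\sqrt w}\Big)\le\Big(\sum_t\bar g\Big(\frac{b^2\alpha_t^2}{x},\frac{\gamma_t^2}{w}\Big)\Big)^{1/2}\le\sqrt{g(b)}.$$

The right-hand side equals $b\sqrt{x(b)}+\sqrt{w(b)}$. If $x\le x(0)$, take $b=0$. Otherwise choose $b$ with $x(b)=x$, which is possible by continuity. In both cases $x\le x(b)$ and $w\le w(b)$, and the assertion follows. $\square$

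We use the following prior on $\Theta_n^*(a)$. The support $S$ is uniform among the sets of size $s$. Given $S$, the non-zero components are independent with density $2\sin^2(\pi(v-a))$ on $[a,a+1]$. This density has mean $a+1/2$ and Fisher information $4\pi^2$. In this section expectations include the prior. Our bounds are uniform over procedures, so we may condition on $U$ and treat the coefficients as non-random.

Given $S$, the score for $\mu_i$, $i\in S$, is $\sum_j\sqrt{\phi_{ij}}\,\varepsilon_{ij}$. Its second moment is the expected energy spent on coordinate $i$. The van Trees inequality [8] therefore gives

$$\mathsf E\big((\hat\mu_i-\mu_i)^2\,\big|\,S\big)\ge\Big(4\pi^2+\mathsf E\Big(\sum_j\phi_{ij}\,\Big|\,S\Big)\Big)^{-1}.$$

Summing and applying the Cauchy–Schwarz inequality, we obtain

$$\mathsf E\sum_{i\in S}(\hat\mu_i-\mu_i)^2\ge\frac{s^2}{n+4\pi^2s}. \tag{7}$$

The other term in Theorem 2.1 comes from the zero components. To separate the two terms, fix $\rho\in(0,1)$. Let $W$ be the diagonal matrix with entries $\rho$ on $S$ and $1$ outside $S$, and put

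$$D=\mathsf E(\hat\mu-\mu)^TW(\hat\mu-\mu).$$

**Proposition 3.2**
Let $\rho$ be fixed, $a\to\infty$ and $A\le3\log(1/p)$. Then $D\ge(1-o(1))s\Psi(A)$, uniformly over all designs and linear estimators.

*Proof*
By (7), $D>0$. We may assume that $D\le s\Psi(A)$.

Number the observations by $t=1,\dots,N$, where $N=nk$, experiment by experiment. Let $i(t)$ be the coordinate observed at position $t$ and $c_t$ the corresponding coefficient in (4). Then $y_t=u_t+\varepsilon_t$, where $u_t\ge0$ is determined by $\mu,\varepsilon_1,\dots,\varepsilon_{t-1}$. Moreover, $u_t=0$ for $i(t)\notin S$, and $\sum_tu_t^2\le(a+1)^2n$.

Set $\lambda=pD/n$, and for $t=1,\dots,N+1$ define

$$B_t=W^{-1}+\frac1\lambda\sum_{t'\ge t,\ i(t')\in S}c_{t'}c_{t'}^T,\qquad M_t=\mathsf EB_t,\qquad Q_t=\mathsf EB_t^{-1}.$$

The matrices $B_t$ are random only through $S$. Write $Q=Q_1$ and

$$J=\frac1n\operatorname{tr}(QM_1)-1,\qquad\Delta=(\det Q)^{1/n}.$$

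Matrix inversion is operator convex, so $M_t\succeq Q_t^{-1}$. In particular, $J\ge0$. Also $Q\preceq I$, since $B_1\succeq I$. We bound $\Delta$ from below by examining the noise, and from above by examining the bias.

*Estimation of the noise.*

We begin with the duality argument of linear-quadratic control. Put

$$\zeta_t=\sum_{t'\le t}B_{t'+1}^{-1}c_{t'}\varepsilon_{t'},\qquad V=\sum_tc_t^TB_{t+1}^{-1}c_t,\qquad\sigma_t^2=\mathsf E\big((c_t^T\zeta_{t-1})^2\,\big|\,S\big).$$

Expanding the variances and using the definition of $B_{t+1}$ gives

$$\mathsf E(\zeta_N^TW^{-1}\zeta_N\mid S)+\frac1\lambda\sum_{i(t)\in S}\sigma_t^2=V. \tag{8}$$

Let $Z_t=c_t^T\zeta_{t-1}/\sigma_t$, or $Z_t=\varepsilon_t$ if $\sigma_t=0$. Given $S$, this variable is standard normal. Define

$$\alpha_t=\mathsf E(u_t\mid S),\quad\gamma_t=\mathsf E(u_tZ_t\mid S),\quad x=\frac{\mathsf E\sum_t\alpha_t^2}{(a+1)^2n},\quad w=\frac{\mathsf E\sum_t\gamma_t^2}{(a+1)^2n}.$$

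Apply Proposition 3.1 to the family indexed by $t$ and the possible values of $S$, with $u_t$ divided by $(a+1)\big(n\binom ns\big)^{1/2}$. It gives

$$w\le1/2,\qquad xe^{Aw}\le1/\Psi(A). \tag{9}$$

The errors $\varepsilon_t,\dots,\varepsilon_N$ are independent of $(\mu,u_t)$. Hence

$$\mathsf E\big(\zeta_N^T(\hat\mu-\mu)\,\big|\,S\big)=V+\sum_{i(t)\in S}\sigma_t\gamma_t.$$

Now use (8) and the inequality $e^TWe\ge2\zeta_N^Te-\zeta_N^TW^{-1}\zeta_N$ with $e=\hat\mu-\mu$. We get

$$D\ge\mathsf EV+\mathsf E\sum_{i(t)\in S}\Big(2\sigma_t\gamma_t+\frac{\sigma_t^2}{\lambda}\Big)\ge\mathsf EV-\lambda(a+1)^2nw.$$

In the assumed range $(a+1)^2p=A+o(1)$, so

$$\mathsf EV/D\le1+Aw+o(1). \tag{10}$$

On the other hand, each coordinate belongs to $S$ with probability $p$. Thus $M_t-M_{t+1}=(n/D)c_tc_t^T$, and summation by parts gives

$$\begin{aligned}\frac nD\,\mathsf EV&=\sum_t\operatorname{tr}\big(Q_{t+1}(M_t-M_{t+1})\big)\\&=\operatorname{tr}(QM_1)-\operatorname{tr}(Q_{N+1}M_{N+1})+\sum_t\operatorname{tr}\big((Q_{t+1}-Q_t)M_t\big).\end{aligned}$$

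Since $Q_{t+1}\succeq Q_t$ and $\log\det$ is concave,

$$\operatorname{tr}\big((Q_{t+1}-Q_t)M_t\big)\ge\operatorname{tr}\big((Q_{t+1}-Q_t)Q_t^{-1}\big)\ge\log\det Q_{t+1}-\log\det Q_t.$$

Both $Q_{N+1}=\mathsf EW$ and $M_{N+1}=\mathsf EW^{-1}$ are of the form $(1+o(1))I$. It follows that $\mathsf EV/D\ge J-\log\Delta-o(1)$. Together with (10), this yields

$$\Delta\ge(1-o(1))\,e^{J-1-Aw}. \tag{11}$$

*Estimation of the bias.*

Let $\mathbf 1_S$ be the indicator vector of $S$ and $\mathbf 1$ the vector of ones. Set $\xi=\mathbf 1_S-p\mathbf 1$ and $z=Q^{1/2}\xi$. We first show that

$$\mathsf E\sum_{i(t)\in S}(c_t^Tz)^2\le\lambda nJ',\qquad\text{where }J'=J+10\sqrt p\,(1+J). \tag{12}$$

Let $e_i$ be the $i$-th basis vector. Given $i\in S$, the vector $\xi-e_i$ has covariance matrix at most $\frac{s-1}{n-2}I\preceq pI$. The squared norm of its mean is at most $p^2+1/(n-1)\le2p$. Its matrix of second moments is therefore at most $3pI$. Using $(u+u')^2\le(1+\sqrt p)u^2+(1+1/\sqrt p)u'^2$, we get for every fixed $v\in\mathbb R^n$

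$$\mathsf E\big((v^T\xi)^2\,\big|\,i\in S\big)\le(1+\sqrt p)\,v_i^2+6\sqrt p\,\|v\|^2.$$

Apply this with $v=\lambda^{-1/2}Q^{1/2}c_t$ and $i=i(t)$, and sum over $t$. With $\widetilde B=Q^{1/2}B_1Q^{1/2}$, the result is

$$\frac1\lambda\,\mathsf E\sum_{i(t)\in S}(c_t^Tz)^2\le(1+\sqrt p)\,\mathsf E\sum_{i\in S}\widetilde B_{ii}+6\sqrt p\;\mathsf E\operatorname{tr}\widetilde B.$$

Here $\mathsf E\operatorname{tr}\widetilde B=n(1+J)$ and $\mathsf E\widetilde B^{-1}=I$. The matrix $\widetilde B+\widetilde B^{-1}-2I$ is positive semidefinite and dominates $\widetilde B-2I$. Hence

$$\mathsf E\sum_{i\in S}\widetilde B_{ii}\le2s+\mathsf E\operatorname{tr}(\widetilde B+\widetilde B^{-1}-2I)=2s+nJ,$$

and (12) follows.

Now consider the conditional bias

$$b_S=\mathsf E(\hat\mu-\mu\mid S)=c_0+\sum_{i(t)\in S}\alpha_tc_t-(a+\tfrac12)\mathbf 1_S,$$

which satisfies $\mathsf E\|b_S\|^2\le D/\rho$. Put $T=\operatorname{tr}Q^{1/2}$ and $q=p(n-s)/(n-1)$. Since $\mathsf E\xi\xi^T=q(I-\mathbf 1\mathbf 1^T/n)$ and $Q\preceq I$, we have

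$$\mathsf Ez=0,\qquad\mathsf Ez^T\mathbf 1_S\ge q(T-1),\qquad\mathsf E\|z\|^2\le pT.$$

Multiply the formula for $b_S$ by $z^T$ and take expectations. The Cauchy–Schwarz inequality and (12) give

$$aq(T-1)\le(a+1)\sqrt{sxDJ'}+\sqrt{pTD/\rho}. \tag{13}$$

By the inequality between arithmetic and geometric means, (9) and (11),

$$T\ge n\sqrt\Delta\ge\tfrac12ne^{-A/4}\ge\tfrac12np^{3/4}\to\infty.$$

Also $D\le s\Psi(A)\le\pi pne^{-A/2}\le2\pi pT$. The last term of (13) is thus $O(pT)=o(apT)$. As $q\sim p$ and $pT\ge s\sqrt\Delta$, we conclude that

$$(1-o(1))\,s\Delta\le xDJ'.$$

Substituting (11), we arrive at

$$(1-o(1))\,s\le D\cdot xe^{Aw}\cdot J'e^{1-J}.$$

The second factor on the right is at most $1/\Psi(A)$ by (9). The third is at most $1+10e\sqrt p$, because $Je^{1-J}\le1$ and $(1+J)e^{-J}\le1$. $\square$

*Proof of the lower bounds in Theorems 2.1 and 2.2*
The Bayes loss equals $D+(1-\rho)\mathsf E\sum_{i\in S}(\hat\mu_i-\mu_i)^2$. When $A\le3\log(1/p)$, apply (7) and Proposition 3.2, and then let $\rho\downarrow0$. When $A>3\log(1/p)$, we have $s\Psi(A)\le\pi sp^{3/2}=o(s^2/n)$, so (7) suffices. This proves the lower bound in Theorem 2.1.

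For Theorem 2.2, observe that $\Theta_n(0)\supseteq\Theta_n(r)\supseteq\Theta_n^*(r\sqrt{\log n})$ for $r>0$, and that $A\to0$ for the last class. $\square$

## 4. Loss under distilled sensing with fixed sizes

We modify Distilled Sensing [9] so that a prescribed number of coordinates survives each experiment, as in median elimination [6]. The energy per coordinate in the last experiment is then known in advance.

Fix $\delta\in(0,1)$ and let $k=\lceil\log_2(n/s)\rceil+1$. Define the sizes

$$n_1=n,\qquad n_j=s+\lfloor2^{1-j}n\rfloor\quad(1<j<k),\qquad n_k=s+\lfloor\delta s\rfloor$$

and the energies per coordinate

$$\phi_j=\frac\delta8\Big(\frac32\Big)^{j-1}\quad(j<k),\qquad\phi_k=\frac{(1-\delta)n}{n_k}.$$

For $j<k$ we have $n_j\le2^{2-j}n$. Hence $\sum_{j<k}n_j\phi_j\le\delta n$, and the budget is respected.

**Distilled Sensing with Fixed Sizes**

Step 0: Start from $I_1=\{1,\dots,n\}$.

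Step $j$: Give energy $\phi_j$ to each coordinate of $I_j$. If $j<k$, let $I_{j+1}$ consist of the $n_{j+1}$ elements of $I_j$ with the largest $y_{ij}$.

Result: Put $\hat\mu_i=y_{ik}/\sqrt{\phi_k}$ for all $i=1,\dots,n$.

**Proposition 4.1**
Let $\mu\ge0$ have at most $s$ non-zero components, each at least $a\ge0$. Then

$$\mathsf E\|\hat\mu-\mu\|^2\le s\Big(\frac{1+\delta}{1-\delta}+\frac{288}{\delta^2}\,e^{-\delta a^2/64}\Big).$$

*Proof*
The errors of the last experiment are independent of $I_k$, so

$$\mathsf E\|\hat\mu-\mu\|^2=\frac{n}{\phi_k}+\sum_{i\in S(\mu)}\mu_i^2\,\mathsf P(i\notin I_k).$$

The first term is at most $s(1+\delta)/(1-\delta)$.

Suppose that $i\in S(\mu)$ is removed at step $j$. Then at least $n_{j+1}-s+1$ zero coordinates of $I_j$ have observations no smaller than $y_{ij}$. Given the past, each zero coordinate does so with probability at most $e^{-\phi_j\mu_i^2/4}$. Markov's inequality gives

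$$\mathsf P(i\in I_j\setminus I_{j+1})\le\frac{n_j}{n_{j+1}-s+1}\,e^{-\phi_j\mu_i^2/4}\le\frac4\delta\,e^{-\phi_j\mu_i^2/4},$$

where for $j=k-1$ we used $n_{k-1}\le3s$. It remains to note that

$$\mu_i^2e^{-\phi_j\mu_i^2/4}\le\frac3{\phi_j}\,e^{-\delta a^2/64},\qquad\sum_{j<k}\frac1{\phi_j}\le\frac{24}\delta.\qquad\square$$

For $a\to\infty$, the choice $\delta=1/a$ gives a loss of at most $(1+o(1))s$. For $a=0$, the choice $\delta=1/2$ gives at most $Ks$. This proves Theorem 2.2, and also Theorem 2.1 in the range $A\le1$.

## 5. Loss under noise cancellation

*Proof of the upper bound in Theorem 2.1*
It is enough to treat

$$1\le A\le3\log(1/p). \tag{14}$$

Indeed, the class $\Theta_n^*(a)$ decreases in $a$, and at the right end of (14) the required bound is already $(1+o(1))s^2/n$. All estimates below are uniform in this range and in $\mu\in\Theta_n^*(a)$.

The coordinates will be divided into blocks. The energy spent on one block produces a first estimate of that block and, at the same time, corrects the estimate of the preceding one. A similar superposition is used in block Markov coding [3]. The next proposition shows that non-negative inputs can perform both tasks.

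**Proposition 5.1**
Let $d\in\mathbb N$, $b\ge0$ and $\delta\in(0,1)$. There exist $N\in\mathbb N$, a unit vector $\theta\in\mathbb R^N$ and a $d\times N$ matrix $F$ with $FF^T\preceq I$ having the following property. For every $v\in\mathbb R^d$ with $\|v\|\le(1-\delta)\sqrt{w(b)}$ there is $h(v)\in\mathbb R_+^N$, measurable in $v$, such that

$$\|h(v)\|\le1,\qquad\theta^Th(v)=\sqrt{x(b)},\qquad Fh(v)=v.$$

*Proof*
Let $G$ be a standard normal vector in $\mathbb R^d$. Choose a finite partition of $\mathbb R^d$ into cells $C_1,\dots,C_N$ of positive probability. Take it so fine that the conditional mean $\bar G$ of $G$ given its cell satisfies $\mathsf E\|G-\bar G\|^2\le\delta^2w(b)$. Put $\theta_j=\sqrt{\mathsf P(G\in C_j)}$, and let the $j$-th column of $F$ be $\theta_j\mathsf E(G\mid G\in C_j)$. Then $FF^T=\mathsf E\bar G\bar G^T\preceq I$.

For a unit vector $\omega\in\mathbb R^d$ set $h_j=\theta_j\mathsf E\big(f_b(\omega^TG)\mid G\in C_j\big)$. By (6), we have $h\ge0$, $\|h\|\le1$, $\theta^Th=\sqrt{x(b)}$ and

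$$\omega^TFh=\mathsf E\big(f_b(\omega^TG)\,\omega^T\bar G\big)\ge(1-\delta)\sqrt{w(b)}.$$

Thus the compact convex set $\{Fh:\ h\ge0,\ \|h\|\le1,\ \theta^Th=\sqrt{x(b)}\}$ has support function at least $(1-\delta)\sqrt{w(b)}$ in every unit direction. It therefore contains the centred ball of this radius. For $h(v)$ take the admissible vector of least norm. $\square$

*The procedure.*

Choose $b$ with $e^{-Aw(b)}/x(b)\le(1+1/n)\Psi(A)$, and write $x=x(b)$, $w=w(b)$. Note that $x$ is bounded away from zero, since $x(\cdot)$ is positive, continuous and tends to $1$. Put

$$m=\lceil\log^3n\rceil,\qquad\delta=1/m,\qquad d=\lceil n/m\rceil,\qquad\phi_*=(1-3\delta)/p,$$

and take $N,\theta,F,h$ from Proposition 5.1.

Append $md-n$ artificial zero coordinates, whose observations are simulated as part of $U$. Split all $md$ coordinates uniformly at random into blocks $H_1,\dots,H_m$ of size $d$, and set $H_{m+1}=H_1$.

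**Noise Cancellation**

Stage 0: Give energy $\delta$ to each of the $n$ original coordinates. Let $\hat S$ index the $s$ largest of their observations $y_{i1}$.

Stage $l$, for $l=1,\dots,m+1$: For $\tau=1,\dots,m$, choose $v_\tau\in\mathbb R^d$ as described below and perform $N$ experiments. In the $j$-th of them, each coordinate of $\hat S\cap H_l$ receives energy $\delta\phi_*h_j(v_\tau)^2$, and the other coordinates receive none. If $l\le m$, finish with one experiment that brings the energy received in this stage by each coordinate of $\hat S\cap H_l$ to exactly $\phi_*$.

Result: Form the estimator (17) below.

If $|\hat S\cap H_1|>2\delta s$, stage $m+1$ is run with no energy, and we put $v_\tau=0$ in that stage. The total energy is thus always at most $\delta n+(1+2\delta)s\phi_*\le n$.

Write $\mu_i'=\mu_i\mathbb I\{i\in\hat S\}$. At step $\tau$ of stage $l$, the $N$ observations of a coordinate $i\in H_l$ form a vector $Y_{i\tau}$. It equals $\sqrt{\delta\phi_*}\,\mu_i'h(v_\tau)$ plus a standard normal vector. For $l\le m$ define

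$$X_i=\sqrt{\frac{\delta}{x\phi_*}}\sum_{\tau=1}^m\theta^TY_{i\tau}=\mu_i'+\xi_i,\qquad i\in H_l. \tag{15}$$

In every stage $l\ge2$ define

$$R_\tau=\frac1{\sqrt d}\sum_{i\in H_l}FY_{i\tau}=\Gamma v_\tau+\nu_\tau,\qquad\Gamma=\sqrt{\frac{\delta\phi_*}{d}}\sum_{i\in H_l}\mu_i'. \tag{16}$$

Given the blocks and stage 0, the $\xi_i$ are independent centred normal variables with variance $\sigma_0^2=1/(x\phi_*)$. The vectors $\nu_1,\dots,\nu_m$ of a stage are independent, centred and normal with covariance $FF^T\preceq I$. They are also independent of the earlier stages.

Introduce the non-random numbers $\Gamma_0,\eta,\sigma_\tau,\kappa_\tau,r_\tau$ by

$$\Gamma_0=(1-\delta)\,\delta sa\sqrt{\frac{\delta\phi_*}d},\qquad\frac{\eta}{1-\eta}=\frac{(1-\delta)^2\,w\,\Gamma_0^2}{(1+\delta)^2\,d},$$

$$\sigma_\tau^2=\sigma_0^2(1-\eta)^\tau,\qquad\kappa_\tau=\sqrt\eta\,\sigma_\tau,\qquad r_\tau=(1+\delta)\sigma_\tau\sqrt d.$$

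On the block $H_{l-1}$, where $2\le l\le m+1$, the estimator is

$$\hat\mu=X+\sum_{\tau=1}^m\kappa_\tau R_\tau, \tag{17}$$

with $X$ taken from stage $l-1$ and $R_\tau$ from stage $l$. Once the artificial coordinates are dropped, this has the form (4).

It remains to choose $v_\tau$. The aim is to steer (17) towards the non-linear estimate

$$\tilde\mu_i=\frac1{\phi_*}\sum_j\sqrt{\phi_{ij}}\,y_{ij}=\mu_i'+\tilde\xi_i,$$

where the sum runs over the stage $l\le m$ with $i\in H_l$. For $i\notin\hat S$ we have $\tilde\xi_i=0$. For $i\in\hat S$, given the blocks and stage 0, the variable $\tilde\xi_i$ is centred normal with variance $1/\phi_*$. Indeed, $\exp\sum_j(t\sqrt{\phi_{ij}}\,\varepsilon_{ij}-t^2\phi_{ij}/2)$ has mean one for every real $t$, and $\sum_j\phi_{ij}=\phi_*$.

In stage 1 take $v_\tau=0$. In stage $l\ge2$, estimate $\Gamma$ by

$$\hat\Gamma=\max\Big\{\Gamma_0,\ (1-\delta)\sqrt{\phi_*/d}\sum_{i\in\hat S\cap H_l}y_{i1}\Big\}.$$

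On $H_{l-1}$ form the observable residuals $e_0=X-\tilde\mu$ and $e_\tau=e_{\tau-1}+\kappa_\tau R_\tau$. Set

$$v_\tau=-\frac{\eta\,e_{\tau-1}}{\kappa_\tau\hat\Gamma}\;\mathbb I\{\|e_{\tau-1}\|\le r_{\tau-1}\}. \tag{18}$$

This choice is admissible in Proposition 5.1, because

$$\|v_\tau\|^2\le\frac{\eta}{1-\eta}\cdot\frac{(1+\delta)^2d}{\Gamma_0^2}=(1-\delta)^2w.$$

The definitions give $\eta/(1-\eta)=(1+O(\delta))\,\delta Aw$. Since $\delta A^2\to0$, we have $\eta\to0$ and $(1-\eta)^m=(1+o(1))e^{-Aw}$. Therefore

$$\sigma_m^2=(1+o(1))\,p\,\Psi(A). \tag{19}$$

*Estimation of the main term.*

Call a probability *negligible* if it is $O(n^{-C})$ for every $C>0$. Write $S=S(\mu)$, and let $\Omega$ be the event

$$\max_{i\le n}|\varepsilon_{i1}|\le\log n,\qquad\big||S\cap H_l|-\delta s\big|\le\delta^2s\quad\text{for all }l.$$

By Hoeffding's inequality for sampling without replacement, the second condition fails with probability at most $2me^{-2\delta^4s}$. Together with the normal tail bound, this shows that the complement of $\Omega$ has negligible probability.

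By (14), $a\ge n^{\beta/2}$, so $\log n\le\delta^{3/2}a$. On $\Omega$ we therefore have $\hat S=S$, and the last stage receives its energy. Moreover, $\Gamma\ge\Gamma_0$ and $(1-\delta)^2\Gamma\le\hat\Gamma\le\Gamma$. Thus $\chi=\Gamma/\hat\Gamma$ lies in $[1,2]$.

Condition on blocks and a stage 0 for which $\Omega$ holds, and fix $l\ge2$. As long as the indicator in (18) equals one,

$$e_\tau=(1-\chi\eta)e_{\tau-1}+\kappa_\tau\nu_\tau,\qquad e_0=\xi-\tilde\xi.$$

The solution of this recursion, continued for all $\tau\le m$, is

$$e'_\tau=G_\tau-(1-\chi\eta)^\tau\tilde\xi,$$

where $G_0=\xi$ and $G_\tau=(1-\chi\eta)G_{\tau-1}+\kappa_\tau\nu_\tau$. We have $0\le1-\chi\eta\le1-\eta$ and $(1-\eta)^2\sigma_{\tau-1}^2+\kappa_\tau^2=\sigma_\tau^2$. By induction, $G_\tau$ is centred normal with covariance at most $\sigma_\tau^2I$. Gaussian concentration gives

$$\mathsf P\big(\|G_\tau\|>(1+\delta/2)\sigma_\tau\sqrt d\big)\le e^{-\delta^2d/8}.$$

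Apart from an event of negligible probability, we also have $\|\tilde\xi\|\le\sqrt{s/\phi_*}\,\log n$. Since $1/\phi_*\le\sigma_0^2$ and $s/d\le mp$, this implies

$$(1-\chi\eta)^\tau\|\tilde\xi\|\le\sigma_\tau\sqrt s\,\log n\le\tfrac12\delta\sigma_\tau\sqrt d.$$

Let $\Omega'\subseteq\Omega$ be the event that $\|e'_\tau\|\le r_\tau$ for all $0\le\tau\le m$ in all stages $l\ge2$. By a union bound, its complement has negligible probability. On $\Omega'$ we have $e_\tau=e'_\tau$, so in every block

$$\hat\mu-\mu=e_m+\tilde\xi=G_m+\big(1-(1-\chi\eta)^m\big)\tilde\xi.$$

Under the conditioning above, a coordinate of the right-hand side has second moment at most $\sigma_m^2$ outside $S$, and at most $(\sigma_m+\phi_*^{-1/2})^2$ on $S$. Summing over the original coordinates and using (19), we obtain

$$\mathsf E\|\hat\mu-\mu\|^2\,\mathbb I\{\Omega'\}\le(1+\sqrt p)\Big(n\sigma_m^2+\frac s{\phi_*}\Big)=(1+o(1))\Big(s\Psi(A)+\frac{s^2}n\Big). \tag{20}$$

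*Estimation of the remainder.*

The amplitudes are unbounded, so the complement of $\Omega'$ needs a separate argument. In every block,

$$\hat\mu-\mu=e_m+\tilde\xi+(\mu'-\mu).$$

If $i\in S\setminus\hat S$, some zero coordinate has an observation at least $y_{i1}$ in stage 0. Hence $\mu_i\le2\delta^{-1/2}\max_{i'\le n}|\varepsilon_{i'1}|$, which bounds the last term.

The definition of $\hat\Gamma$ gives $0\le\chi\le2+\sum_{i\le n}|\varepsilon_{i1}|$ for every outcome. By (16) and (18),

$$\|e_m\|\le\|\xi\|+\|\tilde\xi\|+\sum_{\tau=1}^m\big(\chi\eta r_{\tau-1}+\kappa_\tau\|\nu_\tau\|\big).$$

Here $\eta,\sigma_0,\kappa_\tau\le1$ and $r_\tau\le2\sqrt d$. Consequently, $\mathsf E\|\hat\mu-\mu\|^4$ is bounded by a fixed power of $n$, uniformly in $\mu$. By the Cauchy–Schwarz inequality, the complement of $\Omega'$ contributes $o(1/n)$ to the loss. Together with (20), this proves the theorem. $\square$

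## 6. Concluding remarks

We have found the asymptotically exact loss of linear estimators under adaptive sampling, for non-negative signals of known sparsity $\lfloor n^{1-\beta}\rfloor$ whose amplitudes exceed a known level tending to infinity. On the class studied in [11] this loss is $(1+o(1))n^{1-\beta}$, so the order $n^{1-2\beta}$ requires a non-linear estimator, whatever the design. The lower bound uses only amplitudes in $[a,a+1]$ and holds for any number of experiments.

For $a^2\le n/s$, the optimum is attained with non-random coefficients, a fixed energy schedule and $O(\log n)$ experiments. For stronger signals our construction uses a random partition, data-dependent energies and a very large number of experiments. We do not know whether the function $\Psi$ changes if any of these is forbidden. The exact constant when $a$ stays bounded also remains open.
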